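\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\RR}{\mathbb R\cup\{\infty\}}
\newcommand{\E}{\mathbb E}
\newcommand{\Op}{\mathcal O}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\feas}{Feas}
\DeclareMathOperator{\cone}{Cone}
\DeclareMathOperator{\vcsp}{VCSP}
\DeclareMathOperator{\imp}{Imp}
\DeclareMathOperator{\wpol}{wPol}
\DeclareMathOperator{\apol}{aPol}
\DeclareMathOperator{\amul}{aMul}
\DeclareMathOperator{\lexpr}{\ell Expr}
\DeclareMathOperator{\iexpr}{iExpr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

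\title{An Exact Characterisation of the Expressive Power\\ of Valued Constraint Languages over Arbitrary Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every valued constraint language, over a domain of any cardinality and with infinite costs allowed, we prove that a cost function is expressible with real coefficients if and only if it is improved by all \emph{asymptotic} weighted polymorphisms, which are certain nets of weightings. No local or topological closure is taken. Ordinary weighted polymorphisms are shown to characterise an infinitary form of expressibility instead. For finite rational-valued languages whose cost functions have finite images, asymptotic weighted polymorphisms determine the complexity of the valued constraint satisfaction problem, whereas ordinary ones do not.
\end{abstract}

\section{Introduction}

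A \emph{valued constraint satisfaction problem (VCSP)} asks whether a finite sum of cost functions can be made smaller than a given threshold. The cost functions come from a fixed set $\Gamma$, the \emph{language}, and their arguments range over a fixed set $D$, the \emph{domain}. Problems such as \textsc{Linear Programming} and \textsc{Min Feedback Arc Set} take this form once $D$ is allowed to be infinite.

The basic way of reducing one VCSP to another is to replace every constraint by a gadget, that is, by a weighted sum of cost functions minimised over some auxiliary variables. The cost functions that $\Gamma$ simulates in this way form its \emph{expressive power}. The algebraic approach to VCSPs rests on describing this set by a preservation property. For finite languages over finite domains, Cohen, Cooper, Creed, Jeavons and \v{Z}ivn\'y~\cite{CCCJZ} proved that it equals $\imp(\wpol(\Gamma))$, the set of cost functions improved by all \emph{weighted polymorphisms} of $\Gamma$. Fulla and \v{Z}ivn\'y~\cite{FZ} treated infinite languages over finite domains, where real coefficients and a topological closure enter the description.

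Less is known over infinite domains. Schneider and Viola~\cite{SV} proved, for finite-valued languages, that $\imp(\wpol(\Gamma))$ is the \emph{local} expressive power of $\Gamma$. Membership in this set asks for gadgets that are approximately correct on finitely many assignments at a time. It does not provide one gadget that could be used in a reduction, and they left open how it compares with the expressive power and whether weighted polymorphisms capture computational complexity. Over countable domains, Bodirsky, Semani\v{s}inov\'a and Lutz~\cite{BSL} introduced fractional polymorphisms with possibly infinite support and proved that these improve every expressible cost function. For classical CSPs, Bodirsky, Hils and Martin~\cite{BHM} characterised primitive positive definability among first-order definable relations, using infinitary polymorphisms of a highly saturated elementary extension. Galois connections over arbitrary sets that admit infinitary constructions on the relational side are due to P\"oschel~\cite{Poeschel} and, for weights in arbitrary partially ordered monoids, to Je\v{r}\'abek~\cite{Jerabek}.

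Our main result (Theorem~\ref{thm:main}) characterises the expressive power itself, with real coefficients, for every domain and every language, finite-valued or not. To achieve this we replace single weightings by nets of weightings, which have to satisfy each improvement inequality only eventually, and only up to a tolerance that may depend on the input coordinate. We call them \emph{asymptotic weighted polymorphisms}. In fact the weights can be dispensed with: the asymptotic version of the multimorphisms of~\cite{CCJK} suffices. It follows that these nets determine the complexity of finite rational-valued languages whose cost functions have finite images, and of finite rational-valued piecewise linear languages over $\Q$ (Corollary~\ref{cor:complexity}).

We also strengthen the theorem of~\cite{SV} without changing the notion of polymorphism. For every language, again with infinite costs allowed, $\imp(\wpol(\Gamma))$ consists of the cost functions expressed exactly by a single infinitary gadget (Theorem~\ref{thm:ordinary}). Finally, we answer the two questions from~\cite{SV}. Over every infinite domain, the local expressive power can be strictly larger than even the closure of the expressive power. Moreover, two finite languages that are finite-valued can have the same weighted polymorphisms although one VCSP is in NP and the other is undecidable (Section~\ref{sect:examples}). A wider notion of polymorphism is thus unavoidable in our main result.

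As in~\cite{CCCJZ,FZ,SV}, our gadgets have rows of matrices as variables and Farkas multipliers as coefficients. The new ingredient is the varying tolerance. It provides a strictly feasible point, which removes the closure from Farkas' lemma, and it lets one gadget meet every precision at once.

\section{Preliminaries and Notation}

We write $\N=\{1,2,\ldots\}$. The set $\RR$ carries the order topology, and $\lambda\cdot\infty=\infty$ for all real $\lambda\geq0$, including $\lambda=0$. A sum weighted by a probability distribution runs over the support of that distribution only. Closures of sets of functions refer to pointwise convergence.

Throughout, $D$ is a non-empty set and $\kappa:=\max(|D|,\aleph_0)$. For a finite non-empty set $J$, let $\Op_D^{(J)}$ be the set of all operations $D^J\to D$, and let $e_i\in\Op_D^{(J)}$ be the projection to the coordinate $i\in J$. Maps are applied to tuples componentwise. The \emph{rows} of a family $x=(x^i)_{i\in K}$ of tuples from $D^r$ are the $r$ elements $(x^i_l)_{i\in K}$ of $D^K$, where $1\leq l\leq r$. For $J\subseteq K$ and $f\in\Op_D^{(J)}$, the tuple $f(x)\in D^r$ is obtained by applying $f$ to the restrictions of the rows to $J$.

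\subsection{Valued Constraint Satisfaction Problems}

A \emph{cost function} of arity $r=\ar(\gamma)\in\N$ is a map $\gamma\colon D^r\to\RR$, and $\feas(\gamma):=\{x\mid\gamma(x)<\infty\}$. A \emph{language} is any set of cost functions. It is \emph{finite-valued} if none of them takes the value $\infty$. For a finite language $\Gamma$, an instance of $\vcsp(\Gamma)$ consists of a finite sum of members of $\Gamma$ applied to variables, together with a rational threshold. The question is whether some assignment makes the sum strictly smaller than the threshold.

\subsection{Expressive Power}

\begin{definition}
For a language $\Gamma$ and a set $V$ of variables, $\cone_V(\Gamma)$ is the set of all functions $\Phi\colon D^V\to\RR$ of the form
\begin{equation}\label{eq:gadget}
\Phi(h)=c+\sum_{j=1}^m\lambda_j\gamma_j(h(v^j)),
\end{equation}
where $m\geq0$, $\gamma_j\in\Gamma$, $v^j\in V^{\ar(\gamma_j)}$, $\lambda_j\in\R_{\geq0}$ and $c\in\RR$. For any $\Phi\colon D^V\to\RR$ and $w\in V^r$, let
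\[
(\pi_w\Phi)(x):=\inf\{\Phi(h)\mid h\in D^V,\ h(w)=x\}\qquad(x\in D^r),
\]
with $\inf\emptyset=\infty$. The \emph{expressive power} $\langle\Gamma\rangle_\R$ is the set of all cost functions of the form $\pi_w\Phi$ with $V$ finite and $\Phi\in\cone_V(\Gamma)$. Requiring $\lambda_j\in\Q$ and $c\in\Q\cup\{\infty\}$ defines $\langle\Gamma\rangle_\Q$.
\end{definition}

The value $c=\infty$ serves only to express the empty relation. Rational coefficients give reductions.

\begin{proposition}[{\cite[Proposition~2.6]{SV}}]\label{prop:reduction}
If $\Gamma$ and $\Delta\subseteq\langle\Gamma\rangle_\Q$ are finite $\Q$-valued languages, then $\vcsp(\Delta)$ reduces to $\vcsp(\Gamma)$ in polynomial time.
\end{proposition}

In two important cases real coefficients can be made rational. A subset of $\Q^n$ is \emph{semilinear} if it is a finite union of solution sets of finite systems of strict and weak linear inequalities with rational coefficients. A function $\Q^r\to\Q$ is \emph{piecewise linear} if its graph is semilinear. We call a $\Q$-valued language \emph{tame} if all its members have finite image, or if $D=\Q$ and all its members are piecewise linear. The first case covers every $\Q$-valued language invariant under an \emph{oligomorphic} permutation group, that is, a group with finitely many orbits on each $D^r$.

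\begin{proposition}\label{prop:rational}
If $\Gamma\cup\{\rho\}$ is tame and $\rho\in\langle\Gamma\rangle_\R$, then $\rho\in\langle\Gamma\rangle_\Q$.
\end{proposition}

\begin{proof}
Write $\Phi_\theta$ for the function~\eqref{eq:gadget} with coefficient vector $\theta=(c,\lambda_1,\ldots,\lambda_m)$, and let $\rho=\pi_w\Phi_{\theta^*}$ with $V$ finite. The set
\[
Z:=\bigl\{\bigl(\rho(h(w)),\gamma_1(h(v^1)),\ldots,\gamma_m(h(v^m))\bigr)\bigm| h\in D^V\bigr\}\subseteq\Q^{m+1}
\]
is finite or a projection of a semilinear set. It is therefore semilinear, by Fourier--Motzkin elimination. Its closure in $\R^{m+1}$ is a finite union of rational polyhedra, each generated by finitely many rational points and rays. Consequently,
\[
P:=\Bigl\{(c,\lambda)\in\R\times\R_{\geq0}^m\Bigm| z_0\leq c+\sum\nolimits_j\lambda_jz_j\text{ for all }(z_0,\ldots,z_m)\in Z\Bigr\}
\]
is a rational polyhedron, and it contains $\theta^*$. The face of $P$ having $\theta^*$ in its relative interior contains a rational point $\theta$. We can write $\theta^*=s\theta+(1-s)\theta'$ with $\theta'\in P$ and $0<s<1$. Since $\theta,\theta'\in P$, every $h\in D^V$ satisfies
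\[
0\leq\Phi_\theta(h)-\rho(h(w))\leq s^{-1}\bigl(\Phi_{\theta^*}(h)-\rho(h(w))\bigr).
\]
Taking the infimum over all $h$ with $h(w)=x$ gives $(\pi_w\Phi_\theta)(x)=\rho(x)$.
\end{proof}

\section{Local and Infinitary Expressive Power}

An operation in $\Op_D^{(J)}$ is an assignment to the set of variables $D^J$. With this in mind, \cite[Definition~3.1]{SV} reads as follows.

\begin{definition}\label{def:local}
Let $\Gamma$ be finite-valued. A function $\rho\colon D^r\to\R$ lies in the \emph{local expressive power} $\lexpr(\Gamma)$ if, for every $\varepsilon>0$, every finite non-empty family $x=(x^i)_{i\in J}$ in $D^r$ and every finite $F\subseteq\Op_D^{(J)}$, some $\Psi\in\cone_{D^J}(\Gamma)$ satisfies
\[
|\rho(x^i)-\Psi(e_i)|\leq\varepsilon\quad(i\in J),\qquad \rho(f(x))\leq\Psi(f)+\varepsilon\quad(f\in F).
\]
\end{definition}

The next notion mentions neither operations nor error terms, and it makes sense for all languages.

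\begin{definition}
The \emph{infinitary expressive power} $\iexpr(\Gamma)$ of a language $\Gamma$ is the set of all cost functions $\pi_w\Phi$, where $V$ is an arbitrary set and $\Phi\colon D^V\to\RR$ belongs to the closure of $\cone_V(\Gamma)$.
\end{definition}

In $\iexpr(\Gamma)$ one first passes to a limit and then minimises. In the closure $\overline{\langle\Gamma\rangle_\R}$ these steps come in the opposite order. We shall see that the order matters.

\section{Asymptotic Weighted Polymorphisms}

\begin{definition}
Let $J$ be a finite non-empty set. A \emph{weighting of arity $J$} is a pair $\omega=(p,q)$ of finitely supported probability distributions, $p$ on $J$ and $q$ on $\Op_D^{(J)}$. Every family $(f_i)_{i\in J}$ in $\Op_D^{(J)}$ defines a weighting, with $p(i)=1/|J|$ and $q(f)=|\{i\mid f_i=f\}|/|J|$. Such weightings are called \emph{uniform}.

For a set $K$, a \emph{$K$-test} for a cost function $\gamma$ is a triple $(\gamma,y,\varepsilon)$, where $y=(y^i)_{i\in K}$ is a family in $\feas(\gamma)$ and $\varepsilon=(\varepsilon_i)_{i\in K}$ is a family of positive reals, the \emph{tolerances}. A weighting $(p,q)$ of arity $J\subseteq K$ \emph{passes} this test if
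\[
\sum_f q(f)\,\gamma(f(y))\ \leq\ \sum_{i\in J}p(i)\bigl(\gamma(y^i)+\varepsilon_i\bigr).
\]
A weighting of arity $J$ \emph{improves} $\gamma$ if it passes all $J$-tests for $\gamma$. It is a \emph{weighted polymorphism} of $\Gamma$ if it improves all members of $\Gamma$. The set of these weightings is $\wpol(\Gamma)$.
\end{definition}

Passing all $J$-tests amounts to the usual inequalities without tolerances. In~\cite{SV} a weighting is a finitely supported real function on $\Op_D^{(J)}$ that sums to zero and is negative only on projections. Up to a positive factor, these are exactly the functions $q-p$, with $p$ viewed as a distribution on projections. So the two notions of improvement agree on finite-valued cost functions, and \cite[Theorem~4.2]{SV} states that
\begin{equation}\label{eq:SV}
\rho\text{ is improved by all of }\wpol(\Gamma)\quad\Longleftrightarrow\quad\rho\in\lexpr(\Gamma)
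\end{equation}
whenever $D$ is infinite and $\Gamma\cup\{\rho\}$ is finite-valued.

From now on, fix a set $I$ with $|I|>\kappa$. Its elements serve as names for the arguments of operations.

\begin{definition}
An \emph{asymptotic weighting} is a net $(\omega_t)$ of weightings whose arities are finite subsets of $I$. It \emph{improves} $\gamma$ if, for every $I$-test for $\gamma$, there is $t_0$ such that $\omega_t$ passes the test for all $t\geq t_0$. It is an \emph{asymptotic weighted polymorphism} of $\Gamma$ if it improves all members of $\Gamma$, and an \emph{asymptotic multimorphism} of $\Gamma$ if, in addition, all $\omega_t$ are uniform. We denote these two classes by $\apol(\Gamma)$ and $\amul(\Gamma)$.\footnote{Only the filter of tails of a net matters, so both classes may be replaced by sets of filters.}
\end{definition}

For a class $\Omega$ of weightings or of asymptotic weightings, $\imp(\Omega)$ is the set of cost functions improved by all members of $\Omega$. We can now state our main result.

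\begin{theorem}\label{thm:main}
For every non-empty set $D$ and every language $\Gamma$ over $D$,
\[
\imp(\apol(\Gamma))=\imp(\amul(\Gamma))=\langle\Gamma\rangle_\R.
\]
More generally, the following are equivalent for every cost function $\rho$ and every real $\eta\geq0$.
\begin{enumerate}
\item[$(1)$] There is $\sigma\in\langle\Gamma\rangle_\R$ with $\rho\leq\sigma\leq\rho+\eta$.
\item[$(2)$] Every member of $\apol(\Gamma)$ eventually passes each $I$-test for $\rho$ whose tolerances all exceed $\eta$.
\item[$(3)$] Every member of $\amul(\Gamma)$ eventually passes each $I$-test for $\rho$ whose tolerances all exceed $\eta$.
\end{enumerate}
\end{theorem}

The displayed equalities are the case $\eta=0$. For ordinary weighted polymorphisms we obtain the following counterpart.

\begin{theorem}\label{thm:ordinary}
For every non-empty set $D$ and every language $\Gamma$ over $D$,
\[
\imp(\wpol(\Gamma))=\iexpr(\Gamma).
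\]
Each member of this set has a representation $\pi_w\Phi$, with $\Phi$ in the closure of $\cone_V(\Gamma)$, in which $|V|\leq\kappa$ and every finite infimum is attained.
\end{theorem}

\begin{remark}
A constant net improves $\gamma$ exactly when its term does. Hence weighted polymorphisms are, up to naming their arguments, the constant nets in $\apol(\Gamma)$, and $\langle\Gamma\rangle_\R\subseteq\imp(\wpol(\Gamma))$. For finite-valued $\Gamma$ over an infinite domain, Theorem~\ref{thm:ordinary} and~\eqref{eq:SV} identify $\lexpr(\Gamma)$ with the finite-valued part of $\iexpr(\Gamma)$. Neither theorem relies on~\eqref{eq:SV}. Its harder implication, from left to right, is a special case of Lemma~\ref{lem:local} below.
\end{remark}

\begin{corollary}\label{cor:complexity}
Let $\Gamma$ and $\Delta$ be finite languages over $D$ such that $\Gamma\cup\Delta$ is tame. If $\amul(\Gamma)\subseteq\amul(\Delta)$, and in particular if $\apol(\Gamma)\subseteq\apol(\Delta)$, then $\vcsp(\Delta)$ reduces to $\vcsp(\Gamma)$ in polynomial time.
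\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $\Delta\subseteq\langle\Gamma\rangle_\R$. Now apply Propositions~\ref{prop:rational} and~\ref{prop:reduction}.
\end{proof}

\begin{remark}
Tameness cannot simply be dropped. Let $D=\{(a,b)\in\Q^2\mid a+\sqrt2\,b\geq0\}$, take any $g\colon D^2\to\{0,1\}$, and let $\Gamma$ consist of $\gamma_1(x,x',(a,b)):=g(x,x')+a$ and $\gamma_2((a,b)):=b$. Minimising $\gamma_1+\sqrt2\,\gamma_2$ over $(a,b)$ shows that $g\in\langle\Gamma\rangle_\R$. No non-zero linear form with integer coefficients is bounded below on $D$, so every non-empty instance of $\vcsp(\Gamma)$ has infimum $-\infty$. Thus $\vcsp(\Gamma)$ is trivial, while $g$ may encode \textsc{Max-Cut}.
\end{remark}

\section{Separating Examples}\label{sect:examples}

Before proving the theorems, we show that they describe different sets, and that the difference affects complexity.

\begin{proposition}\label{prop:PL}
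There are a finite piecewise linear language $\Gamma$ over $\Q$ and a piecewise linear $\rho\in\overline{\langle\Gamma\rangle_\Q}$ such that $\wpol(\Gamma)=\wpol(\Gamma\cup\{\rho\})$, the problem $\vcsp(\Gamma)$ is in \textup{P}, and $\vcsp(\Gamma\cup\{\rho\})$ is \textup{NP}-hard.
\end{proposition}

\begin{proof}
Let $\rho(x,y,z)$ be $0$ if $x<y$ and $1$ otherwise. Its VCSP encodes \textsc{Min Feedback Arc Set} and is therefore NP-hard~\cite{Karp}. Let $\Gamma=\{s,\gamma\}$, where
\[
s(z,z'):=\max(0,z'-z+1),\qquad
\gamma(x,y,z):=\begin{cases}\rho(x,y,z)&\text{if }z\leq0,\\0&\text{otherwise.}\end{cases}
\]
Adding a large constant to all variables preserves the $s$-terms of an instance and makes its $\gamma$-terms vanish. As $\gamma\geq0$, the $\gamma$-terms can be deleted. What remains is a linear program, which is solvable in polynomial time~\cite{Khachiyan}. Next, consider
\[
\sigma_n(x,y,z_0):=\inf_{z_1,\ldots,z_n}\Bigl(\gamma(x,y,z_n)+\sum_{j=1}^ns(z_{j-1},z_j)\Bigr)
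\]
for $n\geq z_0+1$. If $z_n>0$, the sum of the $s$-terms is at least $z_n-z_0+n>1$. If $z_n\leq0$, the first term equals $\rho(x,y,z_0)$. The choice $z_j=z_0-j$ costs exactly $\rho(x,y,z_0)$. Hence $\sigma_n(x,y,z_0)=\rho(x,y,z_0)$, and $\sigma_n\to\rho$ pointwise. A weighted polymorphism of $\Gamma$ improves all $\sigma_n$. Each improvement inequality involves only finitely many values, so it also improves $\rho$.
\end{proof}

A simple asymptotic multimorphism distinguishes these two languages. For $t\in\N$ let $f_t(x,y):=(x+y)/2+t$, and let $\omega_t$ be the uniform weighting given by $(f_t,f_t)$ on a fixed two-element subset of $I$. The sequence $(\omega_t)$ improves $s$ by convexity and translation invariance. It improves $\gamma$ because the third coordinate eventually becomes positive. It does not improve $\rho$, as the tuples $(0,1,0)$ and $(1,0,0)$ show.

\begin{proposition}\label{prop:strict}
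Over every infinite set $D$ there is a language $\Gamma$ of two binary integer-valued cost functions with finite images, together with unary integer-valued cost functions $u$ and $\chi$, such that
\begin{enumerate}
\item[$(1)$] $u$ is a uniform limit of members of $\langle\Gamma\rangle_\Q$, but $u\notin\langle\Gamma\rangle_\R$;
\item[$(2)$] $\chi\in\lexpr(\Gamma)$, but $\chi\notin\overline{\langle\Gamma\rangle_\R}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $D$ as a disjoint union $\{\pm1\}\cup H$. Let $u(x)=x$ on $\{\pm1\}$ and $u=0$ on $H$, and let $\chi:=u^2$. Put $\Gamma=\{\beta,d\}$, where
\[
\beta(x,y):=\begin{cases}xy&\text{if }x,y\in\{\pm1\},\\0&\text{if }x,y\in H,\ x\neq y,\\1&\text{otherwise,}\end{cases}
\qquad
d(x,y):=\begin{cases}u(x)-u(y)&\text{if }\chi(x)=\chi(y),\\2&\text{otherwise.}\end{cases}
\]
Note that $\nu(x,y):=\frac14(d(x,y)+d(y,x))=|\chi(x)-\chi(y)|$.

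\emph{The negative assertions.} Let $B\subseteq H$ have odd size $N\geq3$. Let $f_B\colon D\to D$ be the random map that sends a uniformly chosen $(N+1)/2$-element subset of $B$ to $1$, sends the rest of $B$ to $-1$, and fixes all other points. Then $\sum_{x\in B}f_B(x)=1$. By symmetry, and by squaring this identity, we get $\E f_B(x)=1/N$ and $\E[f_B(x)f_B(y)]=-1/N$ for distinct $x,y\in B$. It follows that
\begin{equation}\label{eq:rounding}
\E\,\gamma(f_B(x),f_B(y))\leq\gamma(x,y)\qquad(\gamma\in\Gamma,\ x,y\in B\cup\{\pm1\}).
\end{equation}
Indeed, the two expectations settle the case of distinct $x,y\in B$. If exactly one of $x,y$ lies in $B$, then $\gamma(x,y)$ is the maximum of $\gamma$. In the remaining cases the cost does not change.

Let $\sigma=\pi_w\Phi\in\langle\Gamma\rangle_\R$ be unary, and let $x\in H$. Since $\Phi$ has finite image, $\sigma(x)=\Phi(h)$ for some $h$ with $h(w)=x$. For all large odd $N$ we may choose $B\supseteq h(V)\cap H$, and~\eqref{eq:rounding} yields
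\[
\sigma(x)\geq\E\,\Phi(f_B\circ h)\geq\E\,\sigma(f_B(x))=\frac{N+1}{2N}\,\sigma(1)+\frac{N-1}{2N}\,\sigma(-1).
\]
For $\sigma=u$ this would say $0\geq1/N$, so $u\notin\langle\Gamma\rangle_\R$. Letting $N\to\infty$ gives $2\sigma(x)\geq\sigma(1)+\sigma(-1)$. This condition is closed and fails for $\chi$, so $\chi\notin\overline{\langle\Gamma\rangle_\R}$.

\emph{Approximating $u$.} For even $n$ and $N=n^2$, let
\[
\sigma_n(x):=\min_{y_1,\ldots,y_N}\Bigl(\frac1N\sum_jd(x,y_j)+\frac n{N^2}\sum_{j\neq l}\beta(y_j,y_l)+(2n+5)\sum_j\nu(x,y_j)\Bigr),
\]
the middle sum being over ordered pairs. The first two terms together have absolute value at most $n+2$, so every minimiser satisfies $\chi(y_j)=\chi(x)$ for all $j$. For $x\in H$ the minimum is $0$, attained at distinct $y_j$. For $x=\pm1$, let $\mu$ be the mean of the $y_j\in\{\pm1\}$. The cost is then $x-\mu+n\mu^2-1/n$. Since $n\mu^2-\mu\geq-1/(4n)$ and $\mu=0$ is possible, $|\sigma_n-u|\leq5/(4n)$ everywhere.

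\emph{Local expressibility of $\chi$.} Let $(p,q)\in\wpol(\Gamma)$ have arity $J$, and let $a\in D^J$. Choose $a^1=a,a^2,a^3,\ldots\in D^J$ as follows. If $a_i=\pm1$, then $a^n_i=a_i$ for all $n$. If $a_i\in H$, then $a_i^1,a_i^2,\ldots$ are distinct elements of $H$. The weighting improves $\nu\geq0$, and $\nu(a^n_i,a_i)=0$ for all $i$. Hence $\chi(f(a^n))=\chi(f(a))$ for all $n$ and all $f$ in the support of $q$. As this support is finite, there are $k\neq n$ with $u(f(a^k))=u(f(a^n))$ for all such $f$. The points $f(a^k)$ and $f(a^n)$ are then equal if $\chi(f(a))=1$, and both lie in $H$ otherwise. Therefore
\[
\sum_fq(f)\chi(f(a))\leq\sum_fq(f)\beta(f(a^k),f(a^n))\leq\sum_ip(i)\beta(a^k_i,a^n_i)=\sum_ip(i)\chi(a_i).
\]
Thus $\chi\in\imp(\wpol(\Gamma))$, and $\chi\in\lexpr(\Gamma)$ by~\eqref{eq:SV}.
\end{proof}

\begin{corollary}
There are finite integer-valued languages $\Gamma'\subseteq\Delta$ over a countable set, both invariant under an oligomorphic group, such that $\wpol(\Gamma')=\wpol(\Delta)$, the problem $\vcsp(\Gamma')$ is in \textup{NP}, and $\vcsp(\Delta)$ is undecidable.
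\end{corollary}

\begin{proof}
There is a countably infinite digraph $(H,E)$ with an oligomorphic automorphism group for which it is undecidable whether a given finite digraph maps homomorphically to it; a suitable Henson digraph has this property~\cite{Henson,BN}. Use this $H$ in the preceding proof. Let $\zeta$ be the $\{0,1\}$-valued indicator function of $H^2\setminus E$ in $D^2$, and put $\Gamma':=\{\beta,d,\zeta\}$ and $\Delta:=\Gamma'\cup\{\chi\}$. Both languages are invariant under the automorphisms of $(H,E)$, extended by fixing $\pm1$. They have the same weighted polymorphisms because $\chi\in\imp(\wpol(\{\beta,d\}))$.

Inequality~\eqref{eq:rounding} also holds for $\zeta$. So every instance of $\vcsp(\Gamma')$ has an optimal assignment with values in $\{\pm1\}$, and the problem is in NP. On the other hand, a finite digraph $(W,E')$ maps to $(H,E)$ exactly when $\sum_{v\in W}\chi(v)+\sum_{(v,v')\in E'}\zeta(v,v')$ can be made smaller than $1$.
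\end{proof}

\section{A Farkas Lemma with Tolerances}

Both theorems rest on the following lemma. Its proof is the classical separation argument for Lagrange multipliers under Slater's condition (cf.~\cite{FGH}). The separation takes place in $\R^{m+1}$, however large the sets $F$ and $A$ are.

\begin{lemma}\label{lem:farkas}
Let $F$ and $A$ be non-empty sets and let $a,g_1,\ldots,g_m\colon F\to\RR$, where $m\geq0$. For each $i\in A$, let $b_i\in\R$, let $\varepsilon_i>0$, and let $e_i\in F$ satisfy $g_j(e_i)<\infty$ for all $j$. Suppose that, for all $k\in\N$, $h_1,\ldots,h_k\in F$ and $i_1,\ldots,i_k\in A$, the inequalities
\begin{equation}\label{eq:premise}
\sum_{l=1}^kg_j(h_l)\leq\sum_{l=1}^k\bigl(g_j(e_{i_l})+\varepsilon_{i_l}\bigr)\qquad(1\leq j\leq m)
\end{equation}
imply
\begin{equation}\label{eq:conclusion}
\sum_{l=1}^ka(h_l)\leq\sum_{l=1}^kb_{i_l}.
\end{equation}
Then there are $\lambda_1,\ldots,\lambda_m\in\R_{\geq0}$ and $c\in\R$ such that $\Phi:=c+\sum_j\lambda_jg_j$ satisfies $\Phi\geq a$ on $F$ and $\Phi(e_i)\leq b_i$ for all $i\in A$.
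\end{lemma}

\begin{proof}
Let $F_0\subseteq F$ be the set on which all $g_j$ are finite, and fix $o\in A$. If $h\in F_0$ and $k$ is large, then~\eqref{eq:premise} holds for the sequences $(h,e_o,\ldots,e_o)$ and $(o,\ldots,o)$. Hence $a$ is finite on $F_0$. For $h\in F_0$ and $i\in A$, define
\[
z(h,i):=\bigl(b_i-a(h),\ g_1(h)-g_1(e_i)-\varepsilon_i,\ \ldots,\ g_m(h)-g_m(e_i)-\varepsilon_i\bigr)\in\R^{m+1}.
\]
Suppose that a convex combination of these vectors has only negative coordinates. Then so does one with rational coefficients and, after clearing denominators, so does a sum $\sum_lz(h_l,i_l)$. This contradicts the hypothesis.

The convex hull of the vectors $z(h,i)$ is thus disjoint from the open negative orthant. Separating these two convex sets gives a non-zero $\lambda=(\lambda_0,\ldots,\lambda_m)\in\R_{\geq0}^{m+1}$ with $\lambda\cdot z(h,i)\geq0$ for all $h\in F_0$ and $i\in A$. If $\lambda_0=0$, then $\lambda\cdot z(e_o,o)=-\varepsilon_o\sum_{j\geq1}\lambda_j<0$, which is impossible. So we may assume $\lambda_0=1$. With $G:=\sum_{j\geq1}\lambda_jg_j$ we obtain
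\[
a(h)-G(h)\leq b_i-G(e_i)\qquad(h\in F_0,\ i\in A).
\]
Let $c\in\R$ be the supremum of the left-hand side. Then $c+G\geq a$ on $F_0$ and $c+G(e_i)\leq b_i$ for all $i\in A$. Outside $F_0$ we have $G=\infty$, because $0\cdot\infty=\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$(1)\Rightarrow(2)$: Let $\sigma=\pi_w\Phi$ with $\Phi$ as in~\eqref{eq:gadget}. Let $(\rho,x,\varepsilon)$ be an $I$-test such that $\theta_i:=(\varepsilon_i-\eta)/2>0$ for all $i$. For every $i\in I$ choose $h_i\in D^V$ with
\[
h_i(w)=x^i,\qquad\Phi(h_i)\leq\rho(x^i)+\eta+\theta_i.
\]
In particular, $c$ and all values $\gamma_j(h_i(v^j))$ are finite. With $\Lambda:=1+\sum_j\lambda_j$, the triples
\[
\bigl(\gamma_j,(h_i(v^j))_{i\in I},(\theta_i/\Lambda)_{i\in I}\bigr)\qquad(1\leq j\leq m)
\]
are therefore $I$-tests. Every member of $\apol(\Gamma)$ eventually passes all $m$ of them. Let $(p,q)$, of arity $J$, be a weighting that passes them. For $f\in\Op_D^{(J)}$ define $h_f(v):=f((h_i(v))_{i\in J})$. Then $h_f(w)=f(x)$, so $\rho(f(x))\leq\sigma(f(x))\leq\Phi(h_f)$. It follows that
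\[
\sum_fq(f)\rho(f(x))\leq\sum_fq(f)\Phi(h_f)\leq\sum_ip(i)\bigl(\Phi(h_i)+\theta_i\bigr)\leq\sum_ip(i)\bigl(\rho(x^i)+\varepsilon_i\bigr).
\]

$(2)\Rightarrow(3)$: This holds since $\amul(\Gamma)\subseteq\apol(\Gamma)$.

$(3)\Rightarrow(1)$: If $R:=\feas(\rho)$ is empty, take $c=\infty$. Otherwise, since $|R\times\N|\leq\kappa<|I|$, there is a map
\begin{equation}\label{eq:enum}
I\longrightarrow R\times\N,\qquad i\longmapsto(x^i,n_i),
\end{equation}
all of whose fibres have cardinality $|I|$. Put $\delta_i:=\eta+1/n_i$, and consider the $I$-test $(\rho,x,\delta)$.

\emph{Step 1: finitely many tests suffice.} We claim that there is a finite set $T$ of $I$-tests for members of $\Gamma$ such that every uniform weighting of arity contained in $I$ that passes all tests in $T$ also passes $(\rho,x,\delta)$. Otherwise, choose a counterexample $\omega_T$ for each finite $T$. The sets $T$ are directed by inclusion, and the net $(\omega_T)$ belongs to $\amul(\Gamma)$. None of its terms passes $(\rho,x,\delta)$, contrary to~(3). Fix such a set
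\[
T=\{(\gamma_j,y_j,\varepsilon^j)\mid1\leq j\leq m\}.
\]

\emph{Step 2: the variables.} Let $V\subseteq D^I$ be the finite set of all rows of $x,y_1,\ldots,y_m$. Let $w$ be the tuple of rows of $x$, and $v^j$ the tuple of rows of $y_j$. For $i\in I$ define $e_i\in D^V$ by $e_i(v):=v(i)$, so that $e_i(w)=x^i$ and $e_i(v^j)=y_j^i$. For $h\in D^V$ and $i\in I$ put
\[
g_j(h):=\gamma_j(h(v^j)),\qquad a(h):=\rho(h(w)),\qquad b_i:=\rho(x^i)+\delta_i,
\]
and choose a rational $\varepsilon_i>0$ with $\varepsilon_i\leq\varepsilon^j_i$ for all $j$. All values $g_j(e_i)$ are finite.

Call two indices \emph{equivalent} if they have the same triple $(e_i,n_i,\varepsilon_i)\in D^V\times\N\times\Q$. Equivalent indices also have the same $b_i$. Let $A$ be the union of the infinite equivalence classes. There are at most $\kappa$ classes, so $|I\setminus A|\leq\kappa$. Hence $A$ meets every fibre of~\eqref{eq:enum}.

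\emph{Step 3: the hypothesis of Lemma~\ref{lem:farkas}.} Take $F:=D^V$, and suppose that $h_1,\ldots,h_k\in F$ and $i_1,\ldots,i_k\in A$ satisfy~\eqref{eq:premise}. Fix a finite $J_0\subseteq I$ such that the members of $V$ have pairwise distinct restrictions to $J_0$. Given $N\in\N$, choose pairwise disjoint $N$-element sets $J_1,\ldots,J_k\subseteq I\setminus J_0$ with $J_l$ contained in the class of $i_l$. Let $J:=J_0\cup\cdots\cup J_k$.

For $i\in J_0$, let $f_i\in\Op_D^{(J)}$ be the $i$-th projection. For $i\in J_l$ with $l\geq1$, choose $f_i\in\Op_D^{(J)}$ with $f_i(v|_J)=h_l(v)$ for all $v\in V$. This is possible because $v\mapsto v|_J$ is injective on $V$. By~\eqref{eq:premise}, for each $j$,
\[
\sum_{i\in J}\gamma_j(f_i(y_j))=N\sum_{l=1}^kg_j(h_l)+\sum_{i\in J_0}g_j(e_i)\leq\sum_{i\in J}\bigl(\gamma_j(y_j^i)+\varepsilon^j_i\bigr).
\]
So the uniform weighting given by $(f_i)_{i\in J}$ passes all tests in $T$. By Step~1 it passes $(\rho,x,\delta)$, that is,
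\[
N\sum_{l=1}^ka(h_l)+\sum_{i\in J_0}\rho(x^i)\leq N\sum_{l=1}^kb_{i_l}+\sum_{i\in J_0}b_i.
\]
The sums over $J_0$ are finite and independent of $N$. Dividing by $N$ and letting $N\to\infty$ gives~\eqref{eq:conclusion}.

\emph{Step 4: the gadget.} Lemma~\ref{lem:farkas} now provides $\Phi\in\cone_V(\Gamma)$ with $\Phi(h)\geq\rho(h(w))$ for all $h\in D^V$ and $\Phi(e_i)\leq b_i$ for all $i\in A$. Let $\sigma:=\pi_w\Phi$. The first property gives $\sigma\geq\rho$. In particular $\sigma$ never takes the value $-\infty$, so $\sigma\in\langle\Gamma\rangle_\R$. For $z\in R$ and $n\in\N$, there is $i\in A$ with $(x^i,n_i)=(z,n)$, and then
\[
\sigma(z)\leq\Phi(e_i)\leq\rho(z)+\eta+1/n.
\]
As $\Phi$ depends on neither $z$ nor $n$, we conclude that $\sigma\leq\rho+\eta$ on $R$. Outside $R$ this inequality is trivial.
\end{proof}

\section{Proof of Theorem~\ref{thm:ordinary}}

We begin with a local statement. For finite-valued $\Gamma\cup\{\rho\}$ and large $n$, it yields the conditions of Definition~\ref{def:local}.

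\begin{lemma}\label{lem:local}
Let $\rho\in\imp(\wpol(\Gamma))$, let $x=(x^i)_{i\in J}$ be a finite non-empty family in $\feas(\rho)$, let $F\subseteq\Op_D^{(J)}$ be a finite set containing the projections, and let $n\in\N$. Then some $\Psi\in\cone_{D^J}(\Gamma)$ satisfies
\[
\Psi(f)\geq\min(\rho(f(x)),n)\quad(f\in F),\qquad\Psi(e_i)\leq\rho(x^i)+1/n\quad(i\in J).
\]
\end{lemma}

\begin{proof}
Put $a(f):=\min(\rho(f(x)),n)$ and $b_i:=\rho(x^i)+1/n$. Let $C$ be the set of weightings $(p,q)$ of arity $J$ such that $q$ is supported in $F$ and $\sum_fq(f)a(f)\geq\sum_ip(i)b_i$. It is a compact subset of $\R^J\times\R^F$. No member of $C$ improves $\rho$, so $C\cap\wpol(\Gamma)=\emptyset$.

Passing a $J$-test $(\gamma,y,\varepsilon)$ is a closed condition on $C$: it requires $q(f)=0$ whenever $\gamma(f(y))=\infty$, together with one weak linear inequality. By compactness, there are finitely many $J$-tests $(\gamma_j,y_j,\varepsilon^j)$, with $\gamma_j\in\Gamma$, that no member of $C$ passes simultaneously.

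Put $A:=J$ and $g_j(f):=\gamma_j(f(y_j))$, and choose $\varepsilon_i>0$ with $\varepsilon_i\leq\varepsilon_i^j$ for all $j$. If sequences $(i_l)$ in $J$ and $(h_l)$ in $F$ satisfy~\eqref{eq:premise}, then their empirical distributions form a weighting that passes all these tests. This weighting lies outside $C$, which gives~\eqref{eq:conclusion}. Lemma~\ref{lem:farkas} supplies coefficients for which $\Psi(f):=c+\sum_j\lambda_j\gamma_j(f(y_j))$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordinary}]
($\supseteq$): Let $\rho=\pi_w\Phi$, where $\Phi$ is the pointwise limit of a net $(\Phi_t)$ in $\cone_V(\Gamma)$. Let $(p,q)\in\wpol(\Gamma)$ have arity $J$, let $(x^i)_{i\in J}$ be a family in $\feas(\rho)$, and let $\varepsilon>0$. Choose $h_i$ with $h_i(w)=x^i$ and $\Phi(h_i)\leq\rho(x^i)+\varepsilon$, and put $h_f(v):=f((h_i(v))_{i\in J})$. Eventually all $\Phi_t(h_i)$ are finite. Applying $(p,q)$ to each summand of $\Phi_t$ then gives $\sum_fq(f)\Phi_t(h_f)\leq\sum_ip(i)\Phi_t(h_i)$. In the limit,
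\[
\sum_fq(f)\rho(f(x))\leq\sum_fq(f)\Phi(h_f)\leq\sum_ip(i)\Phi(h_i)\leq\sum_ip(i)\rho(x^i)+\varepsilon.
\]
Hence $(p,q)$ improves $\rho$.

($\subseteq$): Let $\rho\in\imp(\wpol(\Gamma))$ have arity $r$. If $R:=\feas(\rho)$ is empty, take $c=\infty$. Otherwise, define $w_1,\ldots,w_r\in D^R$ by $w_l(z):=z_l$. Fix a finite non-empty $J_0\subseteq R$ such that $w_l|_{J_0}=w_{l'}|_{J_0}$ implies $w_l=w_{l'}$. For every finite $J$ with $J_0\subseteq J\subseteq R$, we can then choose a map $\iota_J\colon D^J\to D^R$ with
\[
\iota_J(v)|_J=v\quad(v\in D^J),\qquad\iota_J(w_l|_J)=w_l\quad(1\leq l\leq r).
\]
Let $V$ be the union of the images of these maps. Then $|V|\leq\kappa$ and $w:=(w_1,\ldots,w_r)\in V^r$. For $z\in R$, define $h_z\in D^V$ by $h_z(v):=v(z)$. We have $h_z(w)=z$, and $h_z\circ\iota_J$ is the projection $e_z$ whenever $z\in J$.

Consider the triples $t=(J,G,n)$ with $J$ as above, $G\subseteq D^V$ finite and $n\in\N$, directed componentwise. For such a triple, apply Lemma~\ref{lem:local} to the family $x=(z)_{z\in J}$ and to the set $F$ consisting of the projections and the operations $h\circ\iota_J$ with $h\in G$. For the resulting $\Psi$, put $\Phi_t(h):=\Psi(h\circ\iota_J)$. Then $\Phi_t\in\cone_V(\Gamma)$. Since $(h\circ\iota_J)(x)=h(w)$, we have
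\[
\Phi_t(h)\geq\min(\rho(h(w)),n)\quad(h\in G),\qquad\Phi_t(h_z)\leq\rho(z)+1/n\quad(z\in J).
\]
By Tychonoff's theorem, a subnet of $(\Phi_t)$ converges pointwise to some $\Phi\colon D^V\to[-\infty,\infty]$. This limit satisfies $\Phi(h)\geq\rho(h(w))>-\infty$ for all $h\in D^V$, and $\Phi(h_z)\leq\rho(z)$ for all $z\in R$. Thus $\rho=\pi_w\Phi\in\iexpr(\Gamma)$, and the infimum at $z\in R$ is attained by $h_z$.
\end{proof}

\section*{Conclusion}

Over every domain, asymptotic weighted polymorphisms characterise the cost functions expressed by finite gadgets with real coefficients, while ordinary weighted polymorphisms characterise those expressed by infinitary gadgets. For finite tame languages, the asymptotic notion determines the complexity of the VCSP. The ordinary one fails to do so even for finite-valued languages with an oligomorphic group of symmetries.

We have described only the closed sets of cost functions. An intrinsic description of the classes $\apol(\Gamma)$, in the spirit of weighted clones, remains to be found. It would also be useful to know for which languages explicit sequences, like the one following Proposition~\ref{prop:PL}, can take the place of general nets.

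\end{document}
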